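# Dynamic Tolling from a Random Start in Arc-based Traffic Assignment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive marginal pricing is meant to lead travelers to the social optimum without knowing how they learn. Its two-timescale analyses, however, require learning to converge globally under every fixed toll. For arc-based perturbed best response, this has been secured by making downstream nodes adapt far faster than upstream ones, which a planner cannot arrange. We remove the requirement and leave the toll update unchanged: each arc simply draws its *opening toll* at random from an interval of polynomial length. We prove that, with high probability, loads, arc selections and tolls then converge geometrically to the perturbed social optimum, from every initial behavior and for any ordering of the nodes' learning rates. We assume small traveler steps, polynomially slower toll steps, and smooth nondecreasing latencies with convex total travel time. The result covers multiple origin-destination pairs and any strongly convex perturbation, including logit, and its bounds do not depend on the number of routes. A sufficiently small amount of adversarial traffic causes only a proportional error. We also prove that the interval must be polynomially long in the worst case, even for affine latencies and equal learning rates.

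## I. INTRODUCTION

A traffic authority controls its tolls, but it does not control how drivers adjust to them. A useful pricing rule should therefore reach the social optimum under as many forms of adjustment as possible.

For route-based traffic assignment models (TAMs), marginal pricing has this property to a large degree. It succeeds against broad classes of evolutionary dynamics [4], by trial and error when flows equilibrate between revisions [5], and in multiscale network models [6]. In arc-based TAMs [3], travelers instead choose one arc at a time. Chiu, Maheshwari, Su and Sastry [2] modeled their learning by a perturbed best response at each node of a *condensed DAG* (CoDAG), which encodes the acyclic routes. In [1], the same authors coupled this learning to the slow, local marginal pricing rule of [7]. For affine latencies, they proved convergence to a neighborhood of the optimum.

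That proof needs learning to converge globally under each fixed toll. To obtain this, [1] requires each node's learning rate to exceed those of its predecessors by a factor $g_o/C_w$. Here $g_o$ is the demand and $C_w$ is a lower bound on all arc flows, which can be exponentially small in the logit parameter and the network depth. The simulations in [1] use equal rates, which this condition excludes.

Later work on adaptive incentives also takes convergence of learning as a hypothesis [8], [9]. Under it, [8] proves local convergence of the tolls in routing games. Globally convergent equilibrium methods exist that average *flows* [3], [10] or operate on costs [11]. Their analyses do not apply to travelers who revise their choices node by node.

In this work, we show that the hypothesis can be dropped if the rule of [1] starts from a large random toll. The main result, Theorem 1, has three features.

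1. No ordering of learning rates is needed. Travelers may use any rule that takes small steps and removes a fixed fraction of the regret at each node, even one that oscillates forever under some fixed tolls.
2. For slow enough toll updates, convergence is exact and geometric. The constants are polynomial in the size of the original network, although its CoDAG may be exponentially larger.
3. Latencies may be nonlinear if total travel time is convex, and a small amount of traffic may be adversarial. Both were posed as open directions in [1].

The opening toll makes nearly optimal travelers produce nearly the same loads, whatever the congestion. This briefly disables the feedback from loads to choices, so that every node can settle. The state then lies close to the current equilibrium, and it follows that equilibrium while the update forgets the opening toll.

The first step adapts the isolation lemma of Mulmuley, Vazirani and Vazirani [12]; see [13] for continuous weights. The second is in the spirit of the theory of slowly varying systems [14], and needs a Lyapunov function that controls even unvisited nodes. Temporary interventions have been used before to move learners to a better equilibrium [15]. Here the equilibrium is unique, and the difficulty is to reach it.

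Section II presents the model and Section III the isolation property. Section IV contains the dynamics and the convergence theorem. Section V shows that small opening tolls can fail, and Section VI concludes. Deferred proofs appear in full in the Appendix.

*Notation.* The norm $\|\cdot\|$ is Euclidean, $t^+=\max\{t,0\}$, and $\Delta(S)$ is the probability simplex on $S$.

## II. SETUP

The original network has arc set $A_O$, with $m=|A_O|$. Travelers move on a finite directed acyclic graph $G=(I,A)$, in which each arc $a$ has a head $j_a$ and is a copy of some $[a]\in A_O$. Every path of $G$ has at most $\ell$ arcs and contains at most one copy of each original arc. A CoDAG has these properties. So does a disjoint union of CoDAGs, one per origin-destination pair or traveler class.

Let $A_i^+$ be the set of arcs leaving $i$. Nodes with $A_i^+=\emptyset$ are destinations, and sums and maxima over $i$ omit them. Demand $g_i\ge0$ enters at $i$, with $\sum_i g_i=1$.

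A *policy* $\xi$ specifies arc selection probabilities $\xi_i\in\Delta(A_i^+)$, and so defines a random trip. Let $x_i(\xi)$ be the probability that this trip visits $i$. The *load* $w_e(\xi)$ is the probability that it uses a copy of $e\in A_O$. Thus
$$\textstyle\sum_i x_i\le\ell,\qquad w\in[0,1]^m,\qquad \|w\|^2\le\ell .$$

### A. Cost Model

Arc $e$ has latency $s_e$ and marginal toll $\tau_e(u)=u\,s_e'(u)$. Under loads $w$ and tolls $p$, the cost vector is $s(w)+p$.

**Assumption 1.** Each $s_e$ is continuously differentiable and nondecreasing on $[0,1]$, and $u\mapsto u\,s_e(u)$ is convex. Both $s_e$ and $\tau_e$ are $\Lambda$-Lipschitz.

**Assumption 2.** Each node has a continuous perturbation $H_i:\Delta(A_i^+)\to\mathbb R$ that is $(1/\beta)$-strongly convex with respect to $\|\cdot\|_1$.

Assumption 1 admits every polynomial with nonnegative coefficients. The logit model of [1] is $H_i(\xi_i)=\beta^{-1}\sum_a\xi_a\ln\xi_a$, which satisfies Assumption 2 by Pinsker's inequality.

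Given costs $c\in\mathbb R^m$, set $\varphi=0$ at destinations and define the costs-to-go recursively by
$$z_a(c)=c_{[a]}+\varphi_{j_a}(c),\qquad \varphi_i(c)=\min_{\xi_i}\big\{\langle z_i(c),\xi_i\rangle+H_i(\xi_i)\big\},$$
where $z_i=(z_a)_{a\in A_i^+}$. The minimizer $\pi_i(c)$ is the *perturbed best response*. We write $y(c)=w(\pi(c))$.

The *regret* at node $i$ is
$$\rho_i(\xi,c)=\langle z_i(c),\xi_i\rangle+H_i(\xi_i)-\varphi_i(c)\ \ge\ \frac{\|\xi_i-\pi_i(c)\|_1^2}{2\beta},\tag{1}$$
where the inequality follows from strong convexity. We aggregate regrets in two ways:
$$R(\xi,c)=\sum_i x_i(\xi)\rho_i(\xi,c),\qquad r(\xi,c)=\max_i\sqrt{\rho_i(\xi,c)}.$$
Finally, let $\mathcal H(\xi)=\sum_i x_i(\xi)H_i(\xi_i)$ and $V(c)=\sum_i g_i\varphi_i(c)$.

Changing the unit of cost rescales $\beta$ and leaves behavior unchanged. **Except in Section V and its proof, we choose the unit so that $\beta\ell^2=1$.** Then $s_e$ and $\tau_e$ are $\lambda$-Lipschitz, where $\lambda=\max\{1,\beta\ell^2\Lambda\}$ is computed in the original units.

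**Lemma 1.** For all policies $\xi,\xi'$ and costs $c,c'$:

(a) $R(\xi,c)=\langle c,w(\xi)\rangle+\mathcal H(\xi)-V(c)$. In particular, $V(c)=\min_\xi\{\langle c,w(\xi)\rangle+\mathcal H(\xi)\}$.

(b) If $J=\frac1{2\beta}\sum_i x_i(\xi)\|\xi_i'-\xi_i\|_1^2$, then
$$\|w(\xi')-w(\xi)\|^2\le J,\qquad \textstyle\sum_i\big(x_i(\xi')-x_i(\xi)\big)^+\le\sqrt{\ell J}.$$

(c) $\|w(\xi)-y(c)\|^2\le R(\xi,c)\le\ell\,r(\xi,c)^2$.

(d) $|z_a(c')-z_a(c)|\le\sqrt\ell\,\|c'-c\|$. The maps $\sqrt{\rho_i(\xi,\cdot)}$, $r(\xi,\cdot)$ and $y$ are 1-Lipschitz.

*Proof sketch.* Part (a) is the performance difference identity [16]. Part (b) comes from coupling two trips, and the remaining parts use (1). See Appendix A.

### B. CoDAG Equilibrium and Social Optimality

A *CoDAG equilibrium* at toll $p$ is a solution $\bar w(p)$ of $w=y(s(w)+p)$, together with the policy $\bar\xi(p)=\pi(s(\bar w(p))+p)$. Following [1], define the potential and its excess by
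$$F(\xi,p)=\sum_e\int_0^{w_e(\xi)}\!\big(s_e(u)+p_e\big)\,du+\mathcal H(\xi),\qquad U(\xi,p)=F(\xi,p)-F(\bar\xi(p),p).$$
A policy is *perturbed socially optimal* if it minimizes $\sum_e w_e s_e(w_e)+\mathcal H(\xi)$. For logit perturbations, these are the notions used in [1].

**Lemma 2.** For each $p$ the equilibrium exists and is unique. Moreover:

(a) $\|w(\xi)-\bar w(p)\|^2\le U(\xi,p)\le R\big(\xi,\,s(w(\xi))+p\big)$.

(b) For every $h\in\mathbb R^m$,
$$U(\xi,p+h)\le U(\xi,p)+\langle h,w(\xi)-\bar w(p)\rangle+\tfrac14\|h\|^2\le\big(\sqrt{U(\xi,p)}+\tfrac12\|h\|\big)^2.$$

(c) The equation $w=y(s(w)+\tau(w))$ has a unique solution $w^\star$. With $p^\star=\tau(w^\star)$, we have $\bar w(p^\star)=w^\star$, and $\xi^\star=\bar\xi(p^\star)$ is perturbed socially optimal.

(d) $\langle\tau(\bar w(p))-p,\ w^\star-\bar w(p)\rangle\le-2\|\bar w(p)-w^\star\|^2$.

*Proof sketch.* Brouwer's theorem gives existence, and the inequalities follow from Lemma 1(a),(c). For logit, existence, uniqueness and part (c) are due to [1], [2]. See Appendix A.

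## III. OPENING TOLL: ISOLATION

We first show that under a large random toll, all nearly optimal policies produce nearly the same loads.

**Lemma 3.** Let $p$ be uniform on $[0,B]^m$, and let $K,\varepsilon>0$. The set
$$\mathcal N=\{w(\xi):R(\xi,s(0)+p)\le K\}$$
has diameter at most $\varepsilon$ with probability at least $1-(m/\varepsilon)\sqrt{8K/B}$.

*Proof.* Fix $e$ and condition on the other tolls. Let $f(t)$ be the value of $V(s(0)+p)$ when $p_e=t$. By Lemma 1(a), $f$ is a minimum of affine functions with slopes in $[0,1]$. For $h>0$, every $w\in\mathcal N$ satisfies
$$f(p_e\pm h)\le f(p_e)+K\pm h\,w_e .$$
Put $k(t)=f(t+h)-f(t)\in[0,h]$. The two inequalities confine $w_e$ to an interval of length
$$\big(k(p_e-h)-k(p_e)+2K\big)/h .$$
Moreover,
$$\int_0^B\big(k(t-h)-k(t)\big)\,dt=\int_{-h}^0k-\int_{B-h}^Bk\le h^2 .$$
The expected length is therefore at most $h/B+2K/h$, which equals $\sqrt{8K/B}$ at $h=\sqrt{2KB}$. The diameter of $\mathcal N$ is at most the sum of the $m$ lengths, and Markov's inequality finishes the proof. ∎

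## IV. DYNAMICS AND CONVERGENCE

### A. Discrete-time Dynamics

On day $n$, the policy is $\xi[n]$, the loads are $W[n]=w(\xi[n])$, the tolls are $P[n]$, and the costs are $c[n]=s(W[n])+P[n]$. Tolls follow the rule of [1], with a possible measurement error $\nu[n]$:
$$P[n+1]=P[n]+\gamma\big(\tau(W[n])+\nu[n]-P[n]\big).\tag{2}$$

**Definition 1.** Fix $\alpha\in(0,1)$, $\kappa\ge1$ and $\zeta\ge0$. A trajectory is *$(\alpha,\kappa,\zeta)$-admissible* if it obeys (2) with $\|\nu[n]\|\le\zeta$ and if, for all $i$ and $n$,
$$\rho_i(\xi[n+1],c[n])\le(1-\alpha)\,\rho_i(\xi[n],c[n])+\alpha\zeta^2,\tag{3}$$
$$\|\xi_i[n+1]-\xi_i[n]\|_1^2\le2\beta\kappa^2\alpha^2\big(\rho_i(\xi[n],c[n])+\zeta^2\big).\tag{4}$$

In words, each node makes progress against the current costs, by a step that is small relative to its regret. There are three basic examples.

*Perturbed best response.* The dynamics of [1], [2] are
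$$\xi_i[n+1]=\xi_i[n]+\alpha_i[n]\big(\pi_i(c[n])-\xi_i[n]\big).\tag{5}$$
Let the rates $\alpha_i[n]\in[\alpha,\kappa\alpha]\subset(0,1]$ be arbitrary, and let $\nu=0$. Convexity of $\rho_i$ gives (3), and (1) gives (4). The trajectory is $(\alpha,\kappa,0)$-admissible.

*Better response.* In (5), replace $\pi_i(c[n])$ by any choice with at most half the current regret. The same argument gives $(\alpha/2,4\kappa,0)$-admissibility.

*Adversarial traffic.* In (5), let an adversary add loads of norm at most $u$ each day, with the Lipschitz bounds still valid at the increased loads. Travelers and tolls respond to the total load. By Lemma 1(d), the travelers' target has regret at most $\lambda^2u^2$ against $c[n]$. The trajectory is then $(\alpha,\sqrt2\kappa,\sqrt\kappa\,\lambda u)$-admissible.

### B. Convergence Results

Let $C_0=\max_e|s_e(0)|+\max_i\max|H_i|$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and suppose $\alpha\le1/(2\lambda\kappa^2)$. Set
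$$\varepsilon=\frac1{1000\,\lambda^3\kappa^4\ell},\qquad N=\Big\lceil\frac4\alpha\ln\frac{2\ell(2B+C_0)}{\varepsilon^2}\Big\rceil,$$
and suppose that
$$B\ge200\Big(\frac{\kappa\lambda\ell m}{\delta\varepsilon}\Big)^2,\qquad 0<\gamma\le\frac{\varepsilon}{4N\sqrt m\,B},\qquad \zeta\le\varepsilon .$$
Draw $P[0]$ uniformly from $[0,B]^m$. With probability at least $1-\delta$, every $(\alpha,\kappa,\zeta)$-admissible trajectory from this $P[0]$, with any $\xi[0]$, satisfies for all $n\ge2N$
$$
\begin{aligned}
&\|P[n]-p^\star\|+\|W[n]-w^\star\|+\max_i\|\xi_i[n]-\xi_i^\star\|_1\\
&\qquad\le20\,\kappa\lambda\sqrt m\,B\,\exp\Big(-\frac{\gamma(n-2N)}{12\lambda^2}\Big)+300\,\kappa\lambda^3\sqrt\ell\,\zeta .
\end{aligned}
$$

The favorable event depends only on $P[0]$. The initial policy, the rates and the disturbances may all be chosen after the toll is revealed.

Take $\zeta=0$, the smallest allowed $B$ and the largest allowed $\gamma$. The error then falls below $2^{-k}$, for any $k\ge 1$, within
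$$\frac k\alpha\cdot\mathrm{poly}\big(m,\ell,\lambda,\kappa,1/\delta,\ln(2+C_0)\big)$$
days. Some restriction on $\alpha$ is needed even for local stability. On two identical parallel links of slope $\Lambda$ with equal fixed tolls, the logit map (5) has derivative $1-\alpha(1+\beta\Lambda/2)$ at equilibrium.

We prove Theorem 1 in four steps. Nodes settle whenever costs are nearly constant (Lemma 4). The opening toll creates such a period (Lemma 5). A settled state remains settled (Lemma 6), and while it does, the toll approaches $p^\star$ (Lemma 7).

The hypotheses of Theorem 1 are in force throughout. On a given day, write
$$R=R(\xi[n],c[n]),\qquad r=r(\xi[n],c[n]),\qquad d=\|P[n]-p^\star\|,\qquad \Delta P=P[n+1]-P[n].$$
Set $\theta=1/(48\lambda^2\kappa^2)$ and $\sigma=8\kappa\lambda\sqrt\ell\,\varepsilon$. Our two Lyapunov functions are
$$E[n]=U(\xi[n],P[n])+\theta r^2,\qquad Y[n]=U(\xi^\star,P[n])+\frac{d^2}{3\lambda^2}.$$

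Each toll is a convex combination of numbers in $[-1,B]$, so $\|\Delta P\|\le2\gamma\sqrt m\,B$. Since $N\ge4/\alpha$, the hypotheses give
$$\|\Delta P\|\le\frac{\varepsilon}{2N}\le\frac{\alpha\varepsilon}8,\qquad \frac\gamma\alpha\le\frac1{50\lambda^4}.\tag{6}$$

**Lemma 4.** Let $c^\circ$ be any cost vector. If $\|c[n]-c^\circ\|\le h$ for $n_0\le n<n_0+k$, then
$$r(\xi[n_0+k],c^\circ)^2\le\exp(-\alpha k/4)\,r(\xi[n_0],c^\circ)^2+6(\kappa^2h^2+\zeta^2).$$

*Proof sketch.* By (4), measuring a step against $c^\circ$ instead of $c[n]$ changes the progress in (3) only slightly. See Appendix B.

**Lemma 5.** With probability at least $1-\delta$, the toll $P[0]$ is such that every admissible trajectory has $E[2N]\le\sigma^2$.

*Proof.* Let $c^\circ=s(0)+P[0]$ and $K=25\kappa^2\lambda^2\ell^2$. By Lemma 3 and the choice of $B$, the set $\mathcal N$ has diameter at most $\varepsilon$ with probability at least $1-\delta$. Assume that it does.

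Every regret against $c^\circ$ or against any $c[n]$ is at most $2\ell(2B+C_0)$. The first term in Lemma 4 is thus at most $\varepsilon^2$ once $k\ge N$. Also, by (6), the tolls on days $0,\dots,2N$ lie within $\varepsilon$ of each other.

On those days, $\|c[n]-c^\circ\|\le\lambda\sqrt\ell+\varepsilon\le2\lambda\sqrt\ell$. For $N\le n\le2N$, Lemma 4 gives
$$r(\xi[n],c^\circ)^2\le24\kappa^2\lambda^2\ell+7\varepsilon^2\le K/\ell .$$
Hence $W[n]\in\mathcal N$ for these $n$, by Lemma 1(c).

It follows that $\|c[n]-c[2N]\|\le2\lambda\varepsilon$ for $N\le n\le2N$. Apply Lemma 4 again, now with reference cost $c[2N]$. On day $2N$ we obtain $r^2\le31\kappa^2\lambda^2\varepsilon^2$. Finally, $U\le R\le\ell r^2$ gives $E[2N]\le2\ell r^2\le\sigma^2$. ∎

**Lemma 6.** If $E[n]\le\sigma^2$, then
$$E[n+1]\le E[n]-\frac\alpha4(R+\theta r^2)+\frac{5}{2\alpha}\|\Delta P\|^2+2\alpha\ell\zeta^2,\tag{7}$$
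and $E[n+1]\le\sigma^2$.

*Proof sketch.* The potential can rise, because a step may send traffic into nodes with high regret. That loss has order $\alpha\sqrt R\,r^2$, so the term $\theta r^2$ absorbs it when $r$ is small. See Appendix B.

**Lemma 7.** On every day,
$$Y[n+1]\le Y[n]-\frac{\gamma d^2}{3\lambda^2}+\frac{3\gamma}2(\lambda^2R+\zeta^2)+\frac14\|\Delta P\|^2,\tag{8}$$
$$\|\Delta P\|^2\le5\gamma^2\lambda^2(d^2+R+\zeta^2),\qquad Y[n]\le\tfrac7{12}d^2 .\tag{9}$$

*Proof sketch.* Expand $U(\xi^\star,\cdot)$ by Lemma 2(b), and bound the linear term by Lemma 2(d). See Appendix B.

*Proof of Theorem 1.* Work on the event of Lemma 5. By Lemma 6, inequality (7) holds for all $n\ge2N$. Define
$$Z=Y+(16\lambda^2\gamma/\alpha)\,E,$$
and add (8) to $16\lambda^2\gamma/\alpha$ times (7). By (6) and (9), the terms in $\|\Delta P\|^2$ total at most
$$\Big(\frac14+\frac{40\lambda^2\gamma}{\alpha^2}\Big)5\gamma^2\lambda^2(d^2+R+\zeta^2)\le\frac{\gamma}{6\lambda^2}(d^2+R+\zeta^2).$$
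Using $E\le R+\theta r^2$, $Y\le d^2$ and $16\lambda^2\gamma/\alpha\le1$, we get
$$
\begin{aligned}
Z[n+1]&\le Z[n]-2\gamma\lambda^2E[n]-\frac{\gamma d^2}{6\lambda^2}+34\gamma\lambda^2\ell\zeta^2\\
&\le\Big(1-\frac\gamma{6\lambda^2}\Big)Z[n]+34\gamma\lambda^2\ell\zeta^2 .
\end{aligned}
$$
Since $Z[2N]\le\frac7{12}mB^2+1\le mB^2$, it follows that
$$Z[n]\le\bar Z[n]:=mB^2\Big(1-\frac\gamma{6\lambda^2}\Big)^{n-2N}+204\,\lambda^4\ell\zeta^2 .$$

We next show that $E[n]\le\bar Z[n]$. This holds at $n=2N$. From (6), (7), (9) and $d^2\le3\lambda^2\bar Z[n]$,
$$E[n+1]\le\Big(1-\frac\alpha5\Big)E[n]+\Big(\frac\alpha{60}+\frac\alpha{100}\Big)\bar Z[n].$$
By induction, the right side is at most $(1-\alpha/6)\bar Z[n]\le\bar Z[n+1]$.

It remains to convert these bounds into distances. Lemma 2(a), applied to $\xi[n]$ and to $\xi^\star$, gives $\|W[n]-w^\star\|\le2\sqrt{\bar Z}$. The definitions of $Y$ and $E$ give $d\le\lambda\sqrt{3\bar Z}$ and $r\le7\kappa\lambda\sqrt{\bar Z}$. By (1) and Lemma 1(d),
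$$\|\xi_i[n]-\xi_i^\star\|_1\le\sqrt2\,\big(r+\lambda\|W[n]-w^\star\|+d\big)\le16\kappa\lambda\sqrt{\bar Z}.$$
The three errors sum to at most $20\kappa\lambda\sqrt{\bar Z[n]}$, which implies the stated bound. ∎

A planner who knows none of the constants can restart instead. Besides each arc's own load and latency function, this requires only a shared restart signal.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let travelers satisfy (3) and (4) with $\zeta=0$ and $\alpha\le1/(2\lambda\kappa^2)$. Run rounds $k=1,2,\dots$ as follows. Round $k$ opens with fresh tolls, uniform on $[0,2^k]^m$, and applies (2) with $\gamma=4^{-k}$ and $\nu=0$. It ends when some arc observes
$$|W_e[n+1]-W_e[n]|>4^k\exp(-n/8^k),$$
with $n$ counted from the start of the round. Then almost surely some round never ends, and $(\xi,W,P)\to(\xi^\star,w^\star,p^\star)$.

*Proof.* For large $k$, Theorem 1 applies with $\delta=1/2$ and $N=O(k)$. On its favorable event the test never triggers, provided $k$ is large. For $n<2N$ the threshold exceeds 1, and for $n\ge2N$ it exceeds twice the error bound. Each late round is therefore the last with conditional probability at least $1/2$.

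In an unending round, the load increments are summable. So $W[n]\to w$ for some $w$, and then $P[n]\to\tau(w)$. Lemma 4 uses only (3) and (4), and gives $\xi[n]\to\pi(s(w)+\tau(w))$. Thus $w=w^\star$ by Lemma 2(c). ∎

## V. NECESSITY OF A LARGE OPENING TOLL

The range $B$ in Theorem 1 is far larger than the optimal tolls. We now show that polynomial growth of $B$ cannot be avoided. In this section, demand and costs are not normalized.

**Theorem 2.** There are constants $\beta,\chi>0$ such that, for infinitely many $m$, some acyclic network with $m$ arcs and some interior policy $\xi[0]$ have the following properties.

1. Each origin has unit demand. Latencies are affine and strictly increasing, and $s_e,\tau_e\le2$ at all feasible loads.
2. Let travelers follow (5) with logit parameter $\beta$ and a common constant rate $\alpha\in(0,1/2]$. Let tolls follow (2) with $\nu=0$ and $0\le\gamma\le\chi\alpha$. If $P[0]$ is uniform on $[0,B]^m$ with $B\le\chi m^\chi$, then with probability at least $1-\exp(-\chi\sqrt m)$, some arc has load at least $0.98$ infinitely often and at most $0.02$ infinitely often. If $P[0]=0$, this happens surely.

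*Proof sketch.* Three populations are arranged in a ring. Each is drawn onto a long road when its predecessor's bridge is cheap, but outdated choices along that road divert it to its own bridge. The populations then switch each other off in turn, much as in Jordan's three-player example [17]. Among many copies of the ring, one is likely to receive only small opening tolls. See Appendix C.

The case $\gamma=0$, $P[0]=0$ shows that equal-rate learning need not converge under a fixed toll. Theorem 1 applies to the same networks once $\alpha$ is small. It therefore covers cases in which the hypothesis of the two-timescale approach is false.

## VI. CONCLUSION AND FUTURE WORK

We showed that slow marginal pricing, started from a polynomially large random toll, leads small-step arc-based learners to the perturbed social optimum. No ordering of their learning rates is needed, and polynomial size of the random toll is necessary in the worst case. The constants in both theorems are far from practical, and their exponents are far apart.

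Three questions remain: (1) What is the smallest sufficient range $B$? (2) Can one limit the congestion incurred while the opening toll is still large? (3) On which network topologies does every opening toll succeed?

## APPENDIX

### A. Proofs for Section II

We use one elementary fact three times. Suppose that $\xi_p$ minimizes $f(\xi)+\langle p,\psi(\xi)\rangle$, and let $Q(\xi,p)$ be the excess of $\xi$ over the minimum. Suppose also that $Q(\xi,p)\ge|\psi(\xi)-\psi(\xi_p)|^2$ for all $\xi,p$, where $|\cdot|$ is a norm with dual $|\cdot|_*$. Then
$$Q(\xi,p+h)\le Q(\xi,p)+\langle h,\psi(\xi)-\psi(\xi_p)\rangle+\tfrac14|h|_*^2\le\big(\sqrt{Q(\xi,p)}+\tfrac12|h|_*\big)^2.\tag{10}$$

To see this, start from the identity
$$Q(\xi,p+h)=Q(\xi,p)+\langle h,\psi(\xi)-\psi(\xi_p)\rangle+Q(\xi_p,p+h).$$
Set $\xi=\xi_{p+h}$ and $t=|\psi(\xi_{p+h})-\psi(\xi_p)|$. This gives $Q(\xi_p,p+h)\le|h|_*t-t^2\le|h|_*^2/4$, and (10) follows.

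*1) Proof of Lemma 1.* (a) Multiply the definition of $\rho_i$ by $x_i$ and sum. The arcs into a non-destination node $j$ carry flow $x_j-g_j$, so the terms in $\varphi$ sum to $-V(c)$.

(b) Start two trips at the same random origin, and couple their choices maximally until they separate. They separate with probability at most $D/2$, where $D=\sum_i x_i(\xi)\|\xi_i'-\xi_i\|_1$. By Cauchy–Schwarz, $D^2\le2\beta\ell J=2J/\ell$.

The incidence vectors of two trips differ by at most $\sqrt{2\ell}$ in norm. Hence $\|w(\xi')-w(\xi)\|^2\le\ell D^2/2\le J$. A trip visits at most $\ell$ non-destination nodes, so $\sum_i(x_i(\xi')-x_i(\xi))^+\le\ell D/2\le\sqrt{\ell J}$.

(c) Apply (b) with $\xi'=\pi(c)$, for which $J\le R$ by (1). The second inequality uses $\sum_i x_i\le\ell$.

(d) Each $\varphi_i$ is 1-Lipschitz in $z_i$ for the sup norm. By backward induction, $|z_a(c')-z_a(c)|$ is at most the largest sum of $|c'_e-c_e|$ along a path. This is at most $\sqrt\ell\,\|c'-c\|$.

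Apply (10) to $\rho_i$, with parameter $z_i$ and norm $\|\cdot\|_1/\sqrt{2\beta}$. It shows that $\sqrt{\rho_i}$ is Lipschitz in $c$ with constant $\sqrt{\beta\ell/2}\le1$, and the same then holds for $r$. Applying (10) to $R$ gives
$$\|y(c)-y(c')\|\le\sqrt{R(\pi(c),c')}\le\|c'-c\|/2 .\qquad∎$$

*2) Proof of Lemma 2.* The map $w\mapsto y(s(w)+p)$ is continuous from $[0,1]^m$ to itself, so it has a fixed point $\bar w$. Put $\bar c=s(\bar w)+p$ and $\bar\xi=\pi(\bar c)$. Since $s$ is nondecreasing, Lemma 1(a),(c) give
$$F(\xi,p)-F(\bar\xi,p)\ge R(\xi,\bar c)\ge\|w(\xi)-\bar w\|^2 .$$
This proves uniqueness and the lower bound in (a). With $c=s(w(\xi))+p$, monotonicity of $s$ also gives $U(\xi,p)\le R(\xi,c)-R(\bar\xi,c)\le R(\xi,c)$. Part (b) is (10) applied to $U$.

For (c), repeat the first argument with $p=0$ and with $s$ replaced by $s+\tau$. This function is nondecreasing by Assumption 1, and its integral is $u\,s_e(u)$.

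For (d), let $c^\star=(s+\tau)(w^\star)$ and write
$$\tau(\bar w)-p=\big[(s+\tau)(\bar w)-(s+\tau)(w^\star)\big]+\big[c^\star-\bar c\big].$$
The first bracket has nonpositive inner product with $w^\star-\bar w$. For the second, Lemma 1(a),(c) give
$$\langle c^\star-\bar c,\ w^\star-\bar w\rangle=-R(\xi^\star,\bar c)-R(\bar\xi,c^\star)\le-2\|\bar w-w^\star\|^2 .\qquad∎$$

### B. Proofs for Section IV

Unmarked quantities refer to day $n$, and primed ones to day $n+1$.

*1) Proof of Lemma 4.* Let $\rho=\rho_i(\xi,c)$. By the definition of regret,
$$\rho_i(\xi',c^\circ)-\rho_i(\xi,c^\circ)=\rho_i(\xi',c)-\rho+\langle z_i(c^\circ)-z_i(c),\ \xi_i'-\xi_i\rangle .$$
By (4) and Lemma 1(d), the inner product is at most
$$\kappa\alpha h\sqrt{2(\rho+\zeta^2)}\le\tfrac\alpha2(\rho+\zeta^2)+\alpha\kappa^2h^2 .$$
Lemma 1(d) also gives $\rho\ge\frac12\rho_i(\xi,c^\circ)-h^2$. Together with (3), these bounds yield
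$$\rho_i(\xi',c^\circ)\le\big(1-\tfrac\alpha4\big)\rho_i(\xi,c^\circ)+\tfrac{3\alpha}2(\kappa^2h^2+\zeta^2).$$
Iterate and maximize over $i$. ∎

*2) Proof of Lemma 6.* Put $S=R+\ell\zeta^2$ and $q=r^2+\zeta^2$. By (4), Lemma 1(b) applies with $J\le\kappa^2\alpha^2S$. By (3), every $\rho_i(\xi',c)$ is at most $q$. Therefore
$$
\begin{aligned}
R(\xi',c)&\le\sum_i x_i\,\rho_i(\xi',c)+q\sum_i(x_i'-x_i)^+\\
&\le(1-\alpha)R+\alpha\ell\zeta^2+\alpha\kappa q\sqrt{\ell S}.
\end{aligned}
$$
We have $r^2\le\sigma^2/\theta$, $\zeta\le\sigma$ and $\kappa^2\ell\sigma^2=(48/125)^2\theta^2$. These imply $\kappa^2\ell q\le\theta/5$, so
$$\kappa q\sqrt{\ell S}\le S/4+\kappa^2\ell q^2\le S/4+\theta q/5 .$$

By Lemma 1(a) and the Lipschitz bound on $s$,
$$F(\xi',P)-F(\xi,P)\le R(\xi',c)-R+\tfrac\lambda2\|W'-W\|^2 .$$
The last term is at most $\lambda\kappa^2\alpha^2S/2\le\alpha S/4$. With $U=U(\xi,P)$, we obtain
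$$U(\xi',P)\le U-\tfrac\alpha2R+\alpha\big(\tfrac32\ell\zeta^2+\tfrac15\theta q\big).$$
Lemma 2(b) gives $U(\xi',P')\le(1+\frac\alpha8)U(\xi',P)+\frac9{4\alpha}\|\Delta P\|^2$. Since $U\le R$,
$$U(\xi',P')\le U-\tfrac{3\alpha}8R+\tfrac\alpha4\theta r^2+1.7\,\alpha\ell\zeta^2+\tfrac9{4\alpha}\|\Delta P\|^2 .\tag{11}$$

Next, (3) and Lemma 1(d) give
$$r'\le\sqrt{(1-\alpha)r^2+\alpha\zeta^2}+\|c'-c\|,\qquad \|c'-c\|\le\lambda\kappa\alpha\sqrt S+\|\Delta P\|.$$
Square, using $(a+b)^2\le(1+\frac\alpha2)a^2+\frac3\alpha b^2$:
$$r'^2\le\big(1-\tfrac\alpha2\big)r^2+\tfrac32\alpha\zeta^2+6\alpha\lambda^2\kappa^2S+\tfrac6\alpha\|\Delta P\|^2 .\tag{12}$$
Adding $\theta$ times (12) to (11) proves (7), because $6\theta\lambda^2\kappa^2=1/8$.

Finally, (6), (7) and $E\le R+\theta r^2$ give $E'\le(1-\frac\alpha4)\sigma^2+3\alpha\ell\varepsilon^2\le\sigma^2$. ∎

*3) Proof of Lemma 7.* Let $\bar w=\bar w(P)$ and $b=\|\bar w-w^\star\|$. Lemma 2(a),(b) give
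$$\|W-\bar w\|\le\sqrt R,\qquad b^2\le U(\xi^\star,P)\le d^2/4 .$$
In particular, $Y\le\frac7{12}d^2$. They also give
$$\|\tau(W)+\nu-p^\star\|\le\lambda(\sqrt R+b+\zeta).\tag{13}$$
Hence $\|\Delta P\|\le\gamma\lambda(\frac32d+\sqrt R+\zeta)$, and Cauchy–Schwarz completes (9).

By (13) and convexity of the squared norm,
$$d'^2\le(1-\gamma)d^2+3\gamma\lambda^2(R+b^2+\zeta^2).$$
By Lemma 2(b),(d),
$$
\begin{aligned}
U(\xi^\star,P')-U(\xi^\star,P)&\le-2\gamma b^2+\gamma b(\lambda\sqrt R+\zeta)+\tfrac14\|\Delta P\|^2\\
&\le-\gamma b^2+\tfrac\gamma2(\lambda^2R+\zeta^2)+\tfrac14\|\Delta P\|^2 .
\end{aligned}
$$
Divide the bound on $d'^2$ by $3\lambda^2$ and add. The terms in $b^2$ cancel, which leaves (8). ∎

### C. Proof of Theorem 2

*1) The ring.* Set
$$M=\lceil \mathrm e^{200}\rceil,\qquad T=\ln M,\qquad M'=\lceil10\,\mathrm e^{3T+30}\rceil,\qquad \omega=\frac1{150(M+M')}.$$
For each $k\in\mathbb Z/3$, a *bridge* of latency $u$ leads from a node $v_k$ to the destination. *Branch $k$* is a directed path through $M$ *valves* and then $M'$ *gates*, ending at $v_{k-1}$. Unit demand enters at its first valve.

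Every valve has an exit arc to the destination. Every gate of branch $k$ has an exit arc to $v_k$. Path arcs have latency $\omega(1+u/4)$, and exit arcs have latency $\frac12+\omega(1+u/4)$. Choose $\beta$ so that
$$(M+M'+1)\,\mathrm e^{-\beta\omega/2}\le\frac1{200M}.$$

Suppose that all opening tolls are at most $\omega/4$. On every day, each path arc then has cost in $[\omega,\frac32\omega]$, and each exit arc has cost in $\frac12+[\omega,\frac32\omega]$.

Let $X_k$ and $\Gamma_k$ be the products of the continuation probabilities over the valves and the gates of branch $k$, respectively. Let $D_k$ be the sum of its valves' exit probabilities, so that $1-D_k\le X_k\le\mathrm e^{-D_k}$. Bridge $k$ has load
$$u_k=X_k(1-\Gamma_k)+X_{k+1}\Gamma_{k+1},$$
toll $P_k$, and cost $c_k=u_k+P_k$.

Call branch $k$ *on* if $D_k\le0.01$, and *off* if $D_k\ge5$. We will show that, on every day,
$$\Gamma_k\le0.01\quad\text{and}\quad P_k\le0.42\quad\text{for all }k.\tag{14}$$
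Under (14), $|u_k-X_k|\le0.01$. An on branch therefore has $c_k\ge u_k\ge0.98$. An off branch has $u_k\le0.02$ and $c_k\le0.44$.

*2) Responses.* Unrolling the recursion for $z$ shows that the logit probability of an arc is the total logit probability of the routes that begin with it. Say that a node *prefers* an arc if this probability is at least $1-1/(200M)$. By the choice of $\beta$, it suffices that some route through this arc be cheaper by $\omega/2$ than every route through the other arc. Under (14):

- **(R1)** If $k-1$ is off, the valves of $k$ prefer to continue. Following the whole branch costs at most $0.45$, while exiting costs at least $0.5$.
- **(R2)** If $k-1$ is on, the valves of $k$ prefer to exit. Exiting costs at most $\frac12+\frac32\omega$, and every other route costs at least $\frac12+2\omega$.
- **(R3)** If $k-1$ is on and $k$ is off, the gates of $k$ prefer to exit. Exiting costs at most $\frac12+\frac32\omega+c_k$. Every other route costs at least $\min\{\frac12+2\omega+c_k,\ 0.98\}=\frac12+2\omega+c_k$.

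Give each day the duration $-\ln(1-\alpha)\in[\alpha,1)$. Over a time $t$, each probability keeps weight $\mathrm e^{-t}$ on its old value and puts the remaining weight on an average of its targets. The target of $D_k$ is at most $0.005$ under (R1), and at least $M/2$ under (R2).

*3) One phase.* Let $\mathcal S_k$ be the condition that $k$ is on, $k+1$ is off, and $D_{k-1}\ge M\mathrm e^{-12}$. Start from $\mathcal S_k$ at time $0$ and assume (14). Let $t_1$ be the first time at which $k-1$ is not off.

Through time $t_1$, branch $k$ stays on by (R1), so $k+1$ stays off by (R2). Since $k+1=k-2$, rule (R1) applies to $k-1$ and gives
$$M\mathrm e^{-12-t}\le D_{k-1}(t)\le M\mathrm e^{-t}+0.005 .$$
Thus $T-14\le t_1\le T$. At time $t_1$ we have $D_{k+1}\ge M/4$ by (R2). By (R3), every gate of $k+1$ then has exit probability at least $1/2$. Call this a *reset* of those gates.

On $[t_1,t_1+10]$ we still have $D_{k+1}\ge M\mathrm e^{-12}\ge5$. So $D_{k-1}(t)\le5\mathrm e^{-(t-t_1)}+0.005$ on this interval.

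Let $t_2$ be the time of the first day at or after $t_1+7$. Let $t_3$ be the time of the first day at or after $t_2+1$, so that $t_3<t_1+10$. Branch $k-1$ is on throughout $[t_2,t_3]$, and (R2) makes $k$ off at $t_3$. Hence $\mathcal S_{k-1}$ holds at time $t_3\in[T-6,T+10]$.

During this phase, $k+1$ is always off, and $k-1$ is off except for at most 10 time units. Over a *cycle* of three phases, the mean load of each bridge is therefore at most
$$0.02+0.99\,\frac{T+20}{3T-18}<0.4 .\tag{15}$$

*4) Condition (14) persists.* Initially, give the valves of branch $0$ exit probability $1/(100M)$. Give all other valves and all gates exit probability $1/2$. Then $\mathcal S_0$ and (14) hold, and all gates are reset.

Suppose (14) holds before day $n$. Step 3 then describes the trajectory through day $n$, with the last phase possibly unfinished.

The gates of each branch were last reset at most $3T+30$ time units earlier. Each therefore has exit probability at least $\frac12\mathrm e^{-3T-30}$. By the choice of $M'$, we get $\Gamma_k\le\mathrm e^{-5}<0.01$ on day $n$.

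Let $\gamma\le\alpha/(1000(T+10))$. A cycle has at most $3(T+10)/\alpha$ days, so $P_k$ moves by less than $0.005$ within it. We claim that $P_k\le0.41$ at the start of every cycle. A cycle that starts with $P_k\le0.405$ ends with $P_k\le0.41$. In a cycle that starts with $P_k\in(0.405,0.41]$, the toll stays above $0.4$, so its net change $\gamma\sum(u_k-P_k)$ is nonpositive by (15). This proves the claim, and gives $P_k\le0.42$ on day $n$.

Thus (14) holds forever, and each branch is on and off infinitely often.

*5) Many rings.* Let $m_0$ be the number of arcs in the ring, and take $L$ disjoint copies, so that $m=Lm_0$. The copies evolve independently.

If $B\le\frac\omega4L^{1/(2m_0)}$, a given copy has all its opening tolls at most $\omega/4$ with probability at least $L^{-1/2}$. Some copy therefore oscillates forever with probability at least $1-\exp(-\sqrt L)$. The theorem follows for any sufficiently small constant $\chi$. ∎
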